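# Minimax Properties of Nonparametric Distributed Detection with Ordered Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network that orders its transmissions, silence costs nothing but carries information. Braca, Marano and Matta showed that a single transmission gives a consistent test when the hypotheses differ suitably in their tails. We ask what $k$ transmissions from $n$ sensors can achieve when the alternative is unknown. The observations are iid on $d$ symbols, the alternatives lie at total variation distance at least $\varepsilon\le1/8$, and the sensors share a clock, a noiseless channel and common randomness. For all $1\le k\le n$, we determine the exponent of the minimax error up to universal constants. It is $k\min\{\varepsilon^2,n\varepsilon^4/d\}$ for goodness of fit to a worst-case nominal law, and $k\min\{\varepsilon^2,n\varepsilon^4/d,n^2\varepsilon^4/d^2\}$ for comparing two unknown laws. The converse covers every interactive protocol, whatever its timing precision and message length. For a uniform nominal law, when $k\ll n\ll d$ and $nk/d$ has a finite positive limit, we find the limiting minimax error exactly.

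Two applications follow. For real observations, a two-sample test consistent against every alternative exists if and only if the budget diverges, however slowly. For testing uniformity against smooth densities, the effective sample size is of order $\sqrt{nk}$ until the parametric rate $k^{-1/2}$ is reached.

## I. Introduction

Communication usually dominates the energy budget of a wireless sensor network. A basic question of distributed detection is therefore how few transmissions a reliable decision needs.

Censoring [1] and ordering [2] both address it by letting each sensor judge its own observation, so that uninformative sensors speak late or never. The judgment normally rests on the likelihood ratio, and thus on a model of the event to be detected.

A monitoring network often has no such model. It must report any departure from a nominal law, or any difference between two regions whose laws are both unknown. No observation can then be recognized in advance as informative, and one might expect ordering to be useless.

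We show that ordering can instead reduce the number of transmissions by a polynomial factor, and we find the limit of this reduction. Sensors should be selected for holding the *same* value, rather than an extreme one.

### A. Related work & motivations

Blum and Sadler [2] reproduce the centralized likelihood ratio test with part of the transmissions. Later schemes use sequential fusion [3] or reorder the sensors through feedback [4].

Braca, Marano and Matta [5] keep only the first transmission. They prove consistency when the local statistic has a dominant right tail under one hypothesis and a dominant left tail under the other. One of their thresholds needs no model parameters. This raises the question studied here: what remains possible when the tail condition, and every other structural assumption on the alternative, is dropped?

When all observations are collected, the minimax error exponents are known up to constants for goodness of fit [6], [7] and for two-sample testing [8], [9]. Smooth densities are treated in [10], and limits on the number of bits sent by each sensor in [11]. Three other lines of work are closer to ours.

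- Diakonikolas, Gouleakis, Kane and Rao [12] test uniformity by counting coincidences between a small sample of size $k$ and a large one of size $n$. They obtain constant error when $nk\gtrsim d/\varepsilon^4$ and $\varepsilon^{-6}\lesssim k\le d^{9/10}$. That part of our achievable region is due to them, as is the idea of the detector in Theorem 3. Their communication lower bounds charge for every answer and forbid returning to a sensor, so they do not apply to ordering.
- With unlimited sensors, ordering can simulate conditional sampling [13], [14]. In that model uniformity takes $\varepsilon^{-2}$ queries up to logarithms [14], independently of $d$. The model has no counterpart of the network size.
- Black and Ye [15] obtain sample–query tradeoffs of a similar algebraic form in a different setting. There all observations are visible, and one pays to learn their origin.

We also borrow the mixing and splitting of symbols from [16], the sample-and-count idea from [17], the restriction to a random part of the alphabet from [12], and the search over scales from [14]. Our hard instances adapt those of [6] and [8]. We know of no earlier converse for nonparametric detection that allows free silence, timing and interaction together.

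### B. Main results & organization

Theorems 1 and 2 give matching bounds on the error exponent in all four parameters $n,k,d,\varepsilon$. Up to constants, and for a worst-case nominal law, **$k$ transmissions deliver the fraction $k/n$ of the exponent of the whole network.** By contrast, collecting $k$ observations blindly can deliver as little as the fraction $(k/n)^2$ for goodness of fit, and $(k/n)^3$ for two samples. For goodness of fit, the optimal order is reached with pulses that carry no content, and with no feedback except a halting signal.

Theorem 3 goes beyond orders of magnitude. For a uniform nominal law on a large alphabet, it gives the exact limit of the minimax error and a simple protocol that attains it.

Section II states the problem and describes the detector. Section III contains the theorems, Sect. IV the applications, and Sect. V a summary. The main proofs are in the appendices.

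## II. Problem statement

### A. Preliminaries

The sensors make independent observations $X_i\in[d]=\{1,\dots,d\}$. Write $\|P-Q\|=\frac12\sum_x|P(x)-Q(x)|$. We consider two problems.

*Goodness of fit (GF).* There are $n$ sensors with common law $P$, and the nominal law $P_0$ is known:
$$\mathcal H_0:\ P=P_0\qquad\text{vs.}\qquad\mathcal H_1:\ \|P-P_0\|\ge\varepsilon .$$

*Two samples (TS).* There are two groups of $n$ sensors, with unknown laws $P$ and $Q$:
$$\mathcal H_0:\ P=Q\qquad\text{vs.}\qquad\mathcal H_1:\ \|P-Q\|\ge\varepsilon .$$

Throughout, $d\ge2$, $1\le k\le n$ and $0<\varepsilon\le1/8$. We put $m=n/d$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Definition 1** *(Ordered protocol).* At the start, and after each transmission, every sensor that is still silent sets a timer in $[0,\infty]$. The timer may depend on the sensor's index, its observation, all past transmissions, and private and common randomness. The sensor with the smallest finite timer transmits, with ties broken by index. Everyone hears its identity, its firing time and its message, which may be its whole observation. The fusion center may halt the process at any time and decide. The protocol has *budget* $k$ if it never uses more than $k$ transmissions. ◇

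This includes censoring, polling, and the schemes of [2]–[5]. As in [5], the halting signal is not counted. We write $\alpha$ and $\beta$ for the largest false alarm and miss probabilities over the laws allowed by $\mathcal H_0$ and $\mathcal H_1$.

### B. Detector design

*Local transformation.* With probability $1/2$, each sensor replaces its observation by a uniform symbol of $[d]$. In GF, let $P_0'$ be the resulting nominal law. A sensor holding $x$ then moves to one of $\lceil dP_0'(x)\rceil$ copies of $x$, chosen uniformly.

Let $p,q$ be the transformed laws: actual and nominal in GF, those of the two groups in TS. Define
$$b=\frac{p-q}{p+q},\qquad \pi=q\ \text{ in GF},\qquad \pi=\frac{p+q}2\ \text{ in TS}.$$
There are at most $2d$ symbols, and $\pi(x)\ge1/(2d)$. In GF we also have $\pi(x)\le1/d$.

Under $\mathcal H_0$, $b\equiv0$. The transformation halves total variation, so under $\mathcal H_1$
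$$\mathbb E_\pi|b|\ge\delta:=\varepsilon/4. \tag{1}$$
Indeed, $\mathbb E_\pi|b|=\|p-q\|$ in TS. In GF, the symbols with $p<q$ contribute at least $\|p-q\|/2$.

*Stages.* A stage with parameters $(\nu,t)$ uses fresh sensors and produces *blocks*. Each block consists of $t$ signs attached to one symbol. Put
$$f=\frac{k}{4n},\qquad\lambda=\frac\nu d,\qquad\ell=\frac{f\nu}t .$$

In GF, a stage proceeds as follows.

1. Recruit a Poisson$(\nu)$ number of sensors. Assign each uniformly to one of $W=\max\{1,\lfloor\lambda/(4t)\rfloor\}$ windows.
2. Call a pair (symbol, window) a *cell*. Activate each cell independently with probability $f$.
3. Each sensor in an active cell sends a pulse, at a time reserved for that cell and that sensor.
4. To each active cell with symbol $x$, the fusion center adds a Poisson$(\nu q(x)/W)$ number of fictitious pulses.
5. If the cell now has at least $t$ pulses, a random choice of $t$ of them forms a block. Real pulses have sign $+1$ and fictitious ones $-1$.

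In TS, a stage proceeds as follows.

1. From each group, recruit a Poisson$(\ell/2)$ number of *seeds* and a Poisson$(\nu/2)$ number of *pool* sensors. Put all seeds in random order, and likewise the pool.
2. Each seed in turn announces its symbol. The first $t-1$ silent pool sensors holding that symbol then transmit, or as many as remain.
3. If there were $t-1$ of them, they form a block with the seed. The signs are $+1$ for the first group and $-1$ for the second.

*Choice of stages.* The universal constants $c_1\in(0,1]$ and $j_0\ge2$ are fixed in Appendix A.

If $m<64$, set $t=2$, $v=m/64$ and $\gamma=\delta^2$. Otherwise, let $t$ be the largest integer congruent to $2$ modulo $4$ that does not exceed $\min\{m/32,\delta^{-2}\}$, and set $v=1$ and $\gamma=t\delta^2/(44\cdot2^{j_0})$.

Stage $0$ has parameters $(\nu_0,t_0)=(n/8,t)$. For $j\ge j_0$, define
$$\eta_j=\frac{2^j}{t\delta},\qquad w_j=\frac{t\delta^2}{4j^22^j},\qquad(\nu_j,t_j)=\Big(\frac n{8j^2},\ \lceil3^{-j}t\rceil\Big).$$
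Stage $j$ is run only if $m\ge64$ and $\eta_j<1$. Write $\ell_j=f\nu_j/t_j$. Put $L_j=128v\ell_j$ in GF and $L_j=128\ell_j$ in TS.

*Decision.* For a block of stage $0$, let $\psi$ be the product of the majority signs of its two halves. The fusion center declares $\mathcal H_1$ if any of the following occurs, and $\mathcal H_0$ otherwise.

- **D1.** The sum of $\psi$ over stage $0$ is at least $\Theta/4$, where $\Theta=c_1v\ell_0\gamma$.
- **D2.** In some stage $j\ge j_0$, at least $c_1\ell_jw_j/8$ blocks have a sign sum of modulus at least $t_j\eta_j/2$.
- **D3.** Some stage $j$ yields more than $L_j$ blocks, or the sensors run out, or the $k$th transmission occurs. In the last case the network is halted.

Rule D1 detects small biases spread over many symbols. Rule D2 detects large biases on few symbols.

## III. Minimax analysis

### A. Relevant background

**Lemma 1** *(Chernoff and Hoeffding bounds).* Let $S$ be Poisson, or a sum of independent $[0,1]$-valued variables. If $\mathbb ES\ge\mu$, then $\mathbb P(S\le\mu/2)\le e^{-\mu/8}$. If $\mathbb ES\le\mu$, then $\mathbb P(S\ge2\mu)\le e^{-\mu/3}$. A sum of $M$ independent $[-1,1]$-valued variables deviates from its mean by $y$ or more, in a given direction, with probability at most $e^{-y^2/(2M)}$. ◇

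**Lemma 2** *(Bretagnolle–Huber [18, Ch. 2]).* The two error probabilities of any test between $\mathbb P_0$ and $\mathbb P_1$ sum to at least $\frac12\exp\{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\}$. ◇

The next observation removes time from the problem.

**Lemma 3** *(Question form).* Once its randomness is fixed, an ordered protocol can be simulated by an adaptive sequence of distinct questions "is $X_i=x$?". The number of positive answers equals the number of transmissions. ◇

*Proof:* Each silent sensor has one timer value for each symbol. Ask the corresponding questions in increasing order of these values, breaking ties by sensor index. Skip infinite values and questions already answered. The first positive answer determines the next transmitter, its time and its message. Then repeat. ∎

### B. Detection properties

Define
$$\rho_{\rm GF}=\min\Big\{\varepsilon^2,\frac{n\varepsilon^4}d\Big\},\qquad\rho_{\rm TS}=\min\Big\{\varepsilon^2,\frac{n\varepsilon^4}d,\frac{n^2\varepsilon^4}{d^2}\Big\},$$
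and let $\rho$ be the one that corresponds to the problem at hand.

**Theorem 1** *(Achievable reliability).* In TS, and in GF for every $P_0$, the detector of Sect. II-B has budget $k$ and satisfies
$$\alpha+\beta\le Ce^{-ck\rho}.$$
In GF, the timers are set once and the transmissions are pulses without content. ◇

*Proof:* See Appendix A.

**Theorem 2** *(Converse).* In TS, and in GF with $P_0$ uniform on $2\lfloor d/2\rfloor$ symbols, every ordered protocol with budget $k$ satisfies
$$\alpha+\beta\ge\tfrac12e^{-Ck\rho}.$$
The same holds if $k$ bounds only the mean number of transmissions under each law in $\mathcal H_0$. ◇

*Proof:* See Appendix B.

The centralized exponents are of order $n\rho$ [7], [9]. The two theorems show that the exponent is linear in the budget, all the way from the centralized system down to a bounded number of transmissions.

**Corollary 1** *(Transmissions needed).* Let $\zeta\le1/4$ be a target for $\alpha+\beta$. In the cases covered by Theorem 2, the smallest sufficient budget is of order
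$$\Big(\frac1{\varepsilon^2}+\frac d{n\varepsilon^4}\Big)\log\frac1\zeta\ \ \text{in GF},\qquad\Big(\frac1{\varepsilon^2}+\frac d{n\varepsilon^4}+\frac{d^2}{n^2\varepsilon^4}\Big)\log\frac1\zeta\ \ \text{in TS},$$
provided this quantity is at most $cn$. ◇

For example, take fixed $\varepsilon$ and $\zeta$, and $n=d^{3/4}$. Then GF takes order $d^{1/4}$ transmissions, whereas blind collection takes order $d^{1/2}$.

In this intermediate regime the error can be found exactly. Let
$$r(\mu,\kappa)=\sum_{j\ge0}\min\Big\{e^{-\mu}\frac{\mu^j}{j!},\ e^{-\kappa\mu}\frac{(\kappa\mu)^j}{j!}\Big\}$$
be the smallest total error for testing Poisson$(\mu)$ against Poisson$(\kappa\mu)$.

**Theorem 3** *(Exact limiting error).* Consider GF with $P_0$ uniform on $[d]$ and $\varepsilon$ fixed. Let $d\to\infty$ with
$$n/d\to0,\qquad k/n\to0,\qquad nk/d\to\mu\in(0,\infty).$$
Then, with the infimum taken over all ordered protocols with budget $k$,
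$$\inf(\alpha+\beta)\ \longrightarrow\ r(\mu,\,1+4\varepsilon^2).$$
The limit is attained as follows. The first $k-\lceil\sqrt k\,\rceil$ sensors announce their symbols. Any other sensor holding an announced symbol sends a pulse. The network halts and declares $\mathcal H_1$ when the number of pulses reaches a fixed threshold. ◇

*Proof:* See Appendix C.

*Remark.* Here $k^2/d\to0$, so $k$ blindly collected observations would be asymptotically useless [6]. The announcements alone are thus worthless, and the decision rests on a bounded number of pulses. The factor $1+4\varepsilon^2$ also governs centralized coincidence tests [19].

## IV. Applications

### A. Arbitrary real observations

We first remove all assumptions on the laws.

**Corollary 2** *(Universal consistency).* Consider TS with real observations and budgets $1\le k_n\le n$.

*i)* For each $\varepsilon\le1/8$, there is a sequence of detectors with the following property. Under every null law, and under every pair with $\|P-Q\|>\varepsilon$, the error is at most $Ce^{-ck_n\varepsilon^2}$ for all large $n$. How large $n$ must be depends on the pair.

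*ii)* There is a sequence of detectors whose error vanishes under every null law and every pair $P\ne Q$ if and only if $k_n\to\infty$. ◇

*Proof:* Take nested finite partitions that generate the Borel sets, and quantize with the finest one having at most $d=\lfloor n\varepsilon^2\rfloor$ cells. Then $\rho_{\rm TS}=\varepsilon^2$. By martingale convergence, the quantized distance tends to $\|P-Q\|$. Theorem 1 gives *i)*.

If $k_n\to\infty$, use the same construction with $\varepsilon_n=\min\{1/8,k_n^{-1/4}\}$. If $k_n$ is bounded along a subsequence, apply Theorem 2 with $d=2$. Its proof then uses one fixed null law and two fixed alternatives, so the error cannot vanish under all three. ∎

The one-transmission consistency of [5] therefore does not survive without assumptions. However, any diverging budget restores it.

### B. Smooth densities

Let $P_0$ be uniform on $[0,1]^a$. Let the alternatives have densities $1+g$, where $g$ has Hölder norm of order $s>0$ at most $B$, and $\|P-P_0\|\ge\varepsilon$. In this subsection, constants may depend on $a,s,B$.

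**Corollary 3** *(Effective sample size).* For all sufficiently small $\varepsilon$, the minimax total error lies between $\frac12e^{-CE}$ and $Ce^{-cE}$, where
$$E=k\min\{\varepsilon^2,\ n\varepsilon^{4+a/s}\}.$$
Hence, for large $k$, the smallest distance detectable with total error $1/4$ is of order
$$\max\big\{k^{-1/2},\ (nk)^{-s/(4s+a)}\big\}. \qquad◇$$

*Proof:* For achievability we use binning, as in [10], [20]. Divide the domain into cubes of side $\lceil s\rceil h$, and each of these into bins of side $h$. On each cube, $g$ is within $Ch^s$ of a polynomial of degree less than $\lceil s\rceil$ in each variable. Such a polynomial is determined by its averages over the bins of the cube. Equivalence of norms in finite dimension gives
$$\|g\|_1\le C\|\bar g\|_1+Ch^s,$$
where $\bar g$ is the function of bin averages. Take $h$ to be a small multiple of $\varepsilon^{1/s}$. The binned distance is then at least $c\varepsilon$, and Theorem 1 applies with $d\asymp\varepsilon^{-a/s}$.

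For the converse, fix a nonzero smooth function $\varphi$ with $|\varphi|\le1$, supported inside the unit cube and odd under a reflection of the cube. Place rescaled copies $\varphi_j$ on $D=h^{-a}$ cubes of side $h$. Put $\theta=2\varepsilon/\|\varphi\|_1$, and take $h$ to be a large multiple of $\varepsilon^{1/s}$. All densities $1+\theta\sum_jz_j\varphi_j$, with $z_j=\pm1$, are then admissible alternatives.

A sensor holding the pair $(J,\sigma)$ of Appendix B-1 can generate such an observation. It draws $V$ uniformly in cube $J$, keeps it with probability $(1+\sigma\varphi_J(V))/2$, and reflects it otherwise. Fair signs give the uniform law. Bound (5) below therefore applies, with $D\asymp\varepsilon^{-a/s}$. ∎

The centralized rate is $n^{-2s/(4s+a)}$ [10]. The network thus behaves like a centralized system with $\sqrt{nk}$ observations. Once $n\ge k^{1+a/(2s)}$, it attains the parametric rate $k^{-1/2}$ against the whole class.

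## V. Summary

Ordering remains effective without a model of the alternative. For iid observations on a finite alphabet, we found the minimax error exponent up to constants for every network size and budget, over all interactive protocols. For a uniform nominal law with $k\ll n\ll d$ and $nk\asymp d$, we found the limiting error itself.

Outside that regime, the constants in our bounds do not match. Our detectors assume a noiseless channel, and those of Theorem 1 use common randomness. The two-sample detector and the detector of Theorem 3 require sensors to hear the announcements.

## Appendix A: Proof of Theorem 1

We analyze the stages as if sensors were unlimited and the network were never halted. The events in D3 can only add false alarms, and we bound them separately.

**Lemma 4** *(Output of a stage).* Consider a stage in which either $\lambda\ge4t$ and $v=1$, or $t=2$, $\lambda<8$ and $v=\lambda/8$. Let $x_1,\dots,x_M$ be the symbols of its blocks. Put $L=128v\ell$ in GF and $L=128\ell$ in TS. For a universal $c_1\in(0,1]$, the following hold.

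*a)* Given $M$ and $x_1,\dots,x_M$, all signs are independent. Those of block $u$ have mean $b(x_u)$.

*b)* For any $g$ with values in $[0,1]$, the sum $\sum_ug(x_u)$ is at least a sum of independent $[0,1]$-valued variables with total mean at least $c_1v\ell\,\mathbb E_\pi g$.

*c)* Under $\mathcal H_0$, except with probability $2e^{-cL}$, we have $M\le L$ and the stage uses at most $8f\nu$ transmissions. ◇

*Proof:* By Lemma 1, a Poisson variable with mean at least $2t$ is at least $t$ with probability greater than $1/3$.

*GF.* The cells are independent. Given the total count of a cell, its pulses are independently real with probability $p(x)/(p(x)+q(x))$. This proves *a)*.

If $\lambda\ge4t$, then $W\ge\lambda/(8t)$ and the fictitious count has mean at least $2t$. Each cell therefore yields a block with probability at least $f/3$. Since $d\pi(x)\le1$,
$$\mathbb E\sum_ug(x_u)\ge\frac{Wf}3\,d\,\mathbb E_\pi g\ge\frac\ell{24}\mathbb E_\pi g .$$
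If $t=2$ and $\lambda<8$, then $W=1$ and each cell yields a block with probability at least $fe^{-4}\lambda^2/8$. The same calculation gives $2e^{-4}v\ell\,\mathbb E_\pi g$. This proves *b)*.

Under $\mathcal H_0$, in the first case $\mathbb EM\le2dWf\le\ell/2$. In the second, $\mathbb EM\le2df\cdot2\lambda^2=64v\ell$. Lemma 1 gives $\mathbb P(M>L)\le e^{-L/6}$.

The real count of a cell has mean $\mu\le8t$ under $\mathcal H_0$, and these means sum to $\nu$. At $y=1/(16t)$, the moment generating function of the number of transmissions from the cell is
$$1+f\big(e^{\mu(e^y-1)}-1\big)\le e^{4yf\mu}.$$
The total thus exceeds $8f\nu$ with probability at most $e^{-4yf\nu}=e^{-\ell/4}$. This proves *c)*.

*TS.* In each randomly ordered list, the pairs (symbol, group sign) are iid. The symbol has law $\pi$ and the sign has conditional mean $b$. Blocks are formed using only the symbols, so *a)* holds.

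The numbers $S_x$ of seeds and $N_x$ of pool sensors holding $x$ are independent Poisson variables, with means $\ell\pi(x)$ and $\nu\pi(x)$. The number of blocks with symbol $x$ is $\min\{S_x,\lfloor N_x/(t-1)\rfloor\}$.

Suppose $\nu\pi(x)\ge2t$, which always holds when $\lambda\ge4t$. Split both counts at random into $\lfloor\nu\pi(x)/(2t)\rfloor$ independent parts with equal means. Each part has pool mean at least $2t$ and seed mean at least $2f$. It contains a seed and $t-1$ pool sensors with probability at least $(1-e^{-2f})/3\ge f/4$. The number of such parts is at most the number of blocks, and its mean is at least $\ell\pi(x)/16$.

Otherwise $t=2$, $\nu\pi(x)<4$ and $\ell\pi(x)<2$. Then
$$\mathbb P(S_x\ge1,\ N_x\ge1)\ge c\,\ell\pi(x)\,\nu\pi(x)\ge c\,v\ell\pi(x).$$
Summing over $x$ proves *b)*. Finally, there are at most $8\ell$ seeds except with probability $e^{-\ell}$. Each seed causes at most one block and $t$ transmissions, which proves *c)*. ∎

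*Applicability and budget.* Stage $0$ satisfies the assumptions of Lemma 4 by construction.

For $j\ge j_0$, the inequalities $\eta_j<1$ and $t\delta^2\le1$ give $t>4^j$. Hence $2\le t_j\le2\cdot3^{-j}t\le t/j^2$. It follows that $\lambda_j=m/(8j^2)\ge4t_j$, as required.

Also $\sum_j\nu_j\le n/4$. The sensors therefore run out with probability at most $e^{-cn}$. When the conclusions of *c)* hold in all stages, there are at most $8f\sum_j\nu_j\le k/2$ transmissions.

*Stage 0.* Let $\phi(b)$ be the mean of the majority of $\tau=t/2$ independent signs with mean $b$. The number $\tau$ is odd, and $\phi$ is odd and increasing. For $|b|\le\tau^{-1/2}$,
$$\phi'(b)=\tau\binom{\tau-1}{(\tau-1)/2}2^{1-\tau}(1-b^2)^{(\tau-1)/2}\ge\sqrt{\frac\tau{2e}} .$$
A block with symbol $x$ thus has
$$g(x):=\mathbb E\psi=\phi(b(x))^2\ge\tfrac1{11}\min\{tb(x)^2,1\}.$$
Under $\mathcal H_0$, $g\equiv0$.

If $m<64$, then $g=b^2$, and (1) gives $\mathbb E_\pi g\ge\gamma$ under $\mathcal H_1$. If $m\ge64$, suppose for now that
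$$\mathbb E_\pi\big[|b|\,\mathbf 1\{|b|\le\eta_{j_0}\}\big]\ge\delta/2. \tag{2}$$
For $|b|\le\eta_{j_0}$ we have
$$\min\{tb^2,1\}\ge2^{-j_0}\big(t\delta|b|-t\delta^2/4\big).$$
So again $\mathbb E_\pi g\ge\gamma$.

By Lemmas 4 and 1, $\sum_ug(x_u)\ge\Theta/2$ except with probability $e^{-\Theta/8}$. Given the symbols, and on the event $M\le L_0$, Hoeffding's inequality bounds each error of D1 by $\exp\{-\Theta^2/(32L_0)\}$. Moreover,
$$L_0\ge\Theta\ge\Theta^2/L_0\ge ck\rho. \tag{3}$$
To check the last inequality, note that $\ell_0=k/(32t)$. If $m\ge64$, then $\Theta^2/L_0$ is of order $kt\delta^4\asymp k\min\{m\varepsilon^4,\varepsilon^2\}$. If $m<64$, it is of order $km\varepsilon^4$ in GF and $km^2\varepsilon^4$ in TS.

*Other stages.* Call a block *flagged* if it meets the condition in D2. Since $t_j\eta_j^2\ge(4/3)^j/(t\delta^2)$, a block is flagged under $\mathcal H_0$ with probability at most
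$$2\exp\Big\{-\frac{(4/3)^j}{8t\delta^2}\Big\}\le2t\delta^2e^{-(4/3)^j/8}\le\frac{c_1w_j}{2048}.$$
Both inequalities hold for all $j\ge j_0$ if $j_0$ is a sufficiently large universal constant. The first uses $e^{-y/u}\le ue^{-y}$, valid for $y\ge1\ge u>0$. With the same $j_0$, a block with $|b|>\eta_j$ is flagged with probability at least $1/2$.

Under $\mathcal H_0$, on the event $M\le L_j$, the conditional mean number of flags is at most $c_1\ell_jw_j/16$. So stage $j$ triggers D2 with probability at most $e^{-c\ell_jw_j}$.

Now suppose $\mathcal H_1$ holds and (2) fails. We have $\sum_{j\ge j_0}2\eta_jw_j\le\delta/2$. By (1), some $j$ with $\eta_j<1$ therefore satisfies
$$\pi\{\eta_j<|b|\le2\eta_j\}\ge w_j .$$
Apply Lemma 4 *b)* to the indicator of this set. Except with probability $2e^{-c\ell_jw_j}$, stage $j$ yields at least $c_1\ell_jw_j/2$ blocks from the set, and at least $c_1\ell_jw_j/8$ flags.

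Finally,
$$L_j\ge\ell_jw_j\ge\frac{(3/2)^j}{256j^4}\,k\delta^2\ge c\,jk\rho. \tag{4}$$
By (3) and (4), all the failure probabilities sum to at most $Ce^{-ck\rho}$ when $k\rho\ge1$. When $k\rho<1$ the bound is trivial. ∎

## Appendix B: Proof of Theorem 2

We put priors on the two hypotheses and use Lemma 3. We give an observer the randomness of the protocol and enough information to answer every question. By Lemma 2, it suffices to bound the divergence between the two laws of the observer's record by $Ck\rho$. All expectations are under $\mathcal H_0$.

### 1. Goodness of fit

Let $D=\lfloor d/2\rfloor$, and write $X_i=(J_i,\sigma_i)$. The *address* $J_i$ is uniform on $[D]$, and $\sigma_i$ is a sign. Under $\mathcal H_0$ the sign is fair. Under $\mathcal H_1$ it has mean $\theta z_{J_i}$, where the $z_j$ are iid fair signs. The argument holds for any $\theta\le1/2$. The choice $\theta=2\varepsilon$ puts every alternative at distance $\varepsilon$.

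Let $A_i$ be the set of addresses not yet excluded for sensor $i$. Suppose the protocol asks whether $X_i=(j,\sigma)$, and the observer does not already know the answer. The observer then *probes* whether $J_i=j$.

- If so, it also learns $\sigma_i$. We call this an *exposure*.
- If not, it removes $j$ from $A_i$. If this leaves $|A_i|\le D/2$, it learns $(J_i,\sigma_i)$ in a separate step, a *forced* exposure.

Let $V$ and $F$ count the unforced and forced exposures. An unforced exposure is a transmission with conditional probability $1/2$, so $\mathbb EV\le2k$. Each probe succeeds with conditional probability at least $1/D$, and each forced exposure follows at least $D/2$ probes of its sensor. Hence $\mathbb EF\le2\,\mathbb EV$, and
$$\mathbb E(V+F)\le6k .$$

Given the record, an unexposed address is uniform on $A_i$, whatever $z$ is. So only the signs contribute to the chain rule for the divergence.

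Let $S_j$ be the current sum of the exposed signs at address $j$. Under $\mathcal H_1$, the posterior of $z$ is a product. The next sign at address $j$ has conditional mean
$$u=\theta\tanh(S_j\operatorname{artanh}\theta).$$
Its contribution is
$$-\tfrac12\log(1-u^2)\le\min\{\theta^2,\ 2\theta^4S_j^2\}.$$
The first term gives $\mathrm{KL}\le6k\theta^2$.

For the second, let $h_{s,j}$ be the conditional probability that step $s$ exposes a sensor with address $j$. For a given sensor and address, this can happen at only one step, and with probability at most $3/D$. Thus, along every run,
$$\sum_sh_{s,j}\le3n/D .$$
This is the constraint that neither timing nor feedback can evade.

Each $S_j$ is a martingale. Its final second moment equals the mean number of exposures at address $j$. Writing $S_{s,j}$ for its value before step $s$, Doob's inequality gives
$$\mathbb E\sum_{s,j}h_{s,j}S_{s,j}^2\le\frac{3n}D\sum_j\mathbb E\max_sS_{s,j}^2\le\frac{12n}D\,\mathbb E(V+F).$$
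Therefore
$$\mathrm{KL}\le\min\{6k\theta^2,\ 144\,k\theta^4n/D\}, \tag{5}$$
which is at most $Ck\rho_{\rm GF}$.

### 2. Two samples

Take $Q=P_0$ and simulate the second group by common randomness. Then (5) applies to TS as well. This suffices when $d<10n$, so assume $d\ge10n$.

Reserve one symbol $\bot$. Among the others, choose a uniformly random set $H$ of $4n$ *heavy* symbols. The remaining $D=d-4n-1\ge d/2$ symbols are *light*. Let the law $R_H$ give mass $(1-2\varepsilon)/(4n)$ to each heavy symbol and $2\varepsilon/D$ to each light one. The ratio of light to heavy mass satisfies
$$u\le\frac{32\varepsilon n}{3D}\le\frac12 .$$

Each of the $2n$ sensors has an address $J_i\sim R_H$ and a sign $\sigma_i$. Under $\mathcal H_0$ all signs are fair. Under $\mathcal H_1$ they are fair at heavy addresses and equal to $z_x$ at a light address $x$, where the $z_x$ are iid fair signs.

A sensor of the first group observes $J_i$ if $\sigma_i=1$, and $\bot$ otherwise. A sensor of the second group observes $J_i$ if $\sigma_i=-1$, and $\bot$ otherwise. Then $P=Q$ under $\mathcal H_0$, and $\|P-Q\|\ge\varepsilon$ under $\mathcal H_1$.

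Give the observer all the addresses. They have the same joint law under both priors. The observer exposes $\sigma_i$ the first time the protocol asks sensor $i$ about $J_i$ or $\bot$. That question has a positive answer with probability $1/2$, so the mean number of exposures is at most $2k$.

Consider an exposure at address $x$ under $\mathcal H_1$. If it is the first at $x$, the sign is conditionally fair. Otherwise, its conditional mean is at most $\mathbb P(x\text{ is light}\mid\text{record})$ in modulus.

To bound this probability, let $\omega(H)$ be the posterior weight of $H$. Let $N_x\ge2$ be the number of addresses equal to $x$. At most $N_x-1$ of their signs have been exposed.

Any $H\not\ni x$ contains at least $2n$ symbols $y$ that occur as no address. Let $H'$ be obtained from $H$ by exchanging such a $y$ with $x$. Comparing the likelihoods of the addresses and of the exposed signs gives
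$$\omega(H)\le u^{N_x}2^{N_x-2}\,\omega(H')\le u^2\omega(H').$$
Each $H'$ arises from at most $D$ choices of $y$. Summing over all pairs $(H,y)$ yields
$$\mathbb P(x\text{ is light}\mid\text{record})\le\frac{Du^2}{2n}\le\frac{114\,\varepsilon^2n}d<\frac12 .$$
Each exposure thus contributes at most $C\varepsilon^4n^2/d^2$ to the divergence. Together with (5), this gives $\mathrm{KL}\le Ck\rho_{\rm TS}$. ∎

## Appendix C: Proof of Theorem 3

The assumptions give $k\to\infty$, $km\to\mu$, $km^2\to0$ and $k^2/d\to0$.

### 1. Achievability

Let $\kappa=1+4\varepsilon^2$ and $k'=k-\lceil\sqrt k\,\rceil$. Take as threshold the least integer $j^*$ with $\kappa^{j^*}e^{-(\kappa-1)\mu}\ge1$. The budget is respected for large $k$.

Given the announced set $S$, the number of sensors ready to pulse is Binomial$(n-k',P(S))$. Under $\mathcal H_0$, $P(S)\le k'/d$. It therefore suffices to show that $nP(S)\ge\kappa\mu-o_P(1)$, uniformly over $\mathcal H_1$.

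For every $y\ge0$,
$$y\min\{y,4\}\ge2y-1+4\varepsilon|y-1|-4\varepsilon^2 .$$
Averaging over $x$ with $y=dP(x)$ gives $\mathbb E_P\min\{dP(X),4\}\ge\kappa$.

For the analysis, split each symbol of mass greater than $4/d$ into equal pieces with masses in $[4/d,8/d)$. Every other symbol is a single piece. The announcements fall into distinct pieces except with probability at most $8k^2/d$. The masses of these pieces are iid and bounded by $8/d$, with mean at least $\kappa/d$. Chebyshev's inequality gives $dP(S)\ge k'(\kappa-o_P(1))$, as needed.

### 2. Converse

Fix $\theta\in(2\varepsilon,1/2)$. Let the $z_x$ be iid fair signs with average $\bar z$, and put
$$P_z(x)=\frac{1+\theta(z_x-\bar z)}d .$$
Then $\|P_z-P_0\|=\theta(1-\bar z^2)/2$, which is at least $\varepsilon$ with probability tending to one.

Consider a deterministic protocol in question form. Let $\mathcal L$ be the likelihood ratio of its answers under the mixture of the $P_z$, relative to $P_0$. Then
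$$\alpha+\beta\ge\mathbb E_0\min\{1,\mathcal L\}-o(1).$$
All estimates below are under $\mathcal H_0$ and are uniform over protocols. They therefore cover randomized protocols too.

Let $A_i$ be the set of symbols not yet asked of sensor $i$. Step $s$ asks a silent sensor $i_s$ about $x_s$. Its answer $\xi_s\in\{0,1\}$ has conditional mean $h_s=1/|A_{i_s}|\ge1/d$.

The martingale $\sum_s(\xi_s-h_s)$ has variance at most $k$. So, with probability tending to one, $\sum_sh_s\le2k$ and there are at most $2kd$ questions.

Let $N_x$ be the final number of transmissions of $x$. Let $e_x\le m$ be the final number of questions about $x$, divided by $d$. Let $e^{(s)}$ be the corresponding quantity for $x_s$ just before step $s$. With probability tending to one, $\sum_xe_x\le2k$.

*Step 1: heavily questioned sensors are harmless.* The *silent run* of sensor $i$ is the run in which it answers every question negatively, cut off at its $d$th question. This run depends only on the other sensors. Let $n_i$ be the number of questions put to $i$ in it.

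The true run agrees with the silent run until $i$ answers positively. Given the other observations, each of the $n_i$ questions is the positive one with probability $1/d$. Hence $\sum_i\mathbb En_i\le kd$.

For a sensor that is silent at the end, put $y_i=d/|A_i|-1=n_i/(d-n_i)$. This happens with conditional probability $1-n_i/d$, so
$$\mathbb E\sum_{i\text{ silent}}y_i\le k. \tag{6}$$

Choose $\eta\to0$ with $k^2/(\eta d)\to0$. Call a question *late* if its sensor has already received at least $\eta d$ questions. Call it a *repeat* if its symbol has already been transmitted.

On average, at most $k/\eta$ sensors have $n_i\ge\eta d$. In its silent run, each receives at most $k$ repeats. The values $e^{(s)}$ of its questions among the first $2kd$ steps sum to at most $2k$. Consequently,
$$\mathbb P(\text{some late repeat is positive})\le\frac{k^2}{\eta d}\to0,\qquad\sum_{s\text{ late}}\xi_se^{(s)}=o_P(1). \tag{7}$$

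Call a repeat *marked* if it is not late. Let $Y$ and $\Lambda$ be the sums of $\xi_s$ and $h_s$ over marked questions. Along every run,
$$\Lambda\le km/(1-\eta)\to\mu .$$
Hence $Y=O_P(1)$. By (7), $Y=\sum_x(N_x-1)_+$ with probability tending to one.

*Step 2: accounting for silence.* We claim that
$$\Gamma:=\sum_{x:N_x\ge1}e_x-\frac12\sum_xe_x^2\le\Lambda+o_P(1). \tag{8}$$
Divide the questions about each transmitted symbol at its first transmission. This gives
$$\sum_{x:N_x\ge1}e_x\le\sum_s\xi_se^{(s)}+\frac kd+\frac{\#\{\text{repeats}\}}d .$$
In the last term, marked repeats contribute at most $\Lambda$. When there are at most $2kd$ questions, at most $2k/\eta$ sensors receive late ones. Late repeats then contribute at most $2k^2/(\eta d)$.

In the first term, late questions contribute $o_P(1)$ by (7). For the other questions, replacing $\xi_s$ by $h_s$ changes the sum by a martingale with variance at most $km^2\to0$. Moreover,
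$$\sum_{s\text{ not late}}h_se^{(s)}\le\frac1{(1-\eta)d}\sum_se^{(s)}\le\frac1{2(1-\eta)}\sum_xe_x^2 .$$
Since $\sum_xe_x^2\le m\sum_xe_x=O_P(1)$, claim (8) follows.

*Step 3: the likelihood ratio.* Constants in this step may depend on $\theta$. For each silent sensor, define the vector $a_i(x)=\mathbf 1\{x\in A_i\}/|A_i|-1/d$. Then
$$\mathcal L=\mathbb E_z\Big[\prod_{i\text{ transmitted}}(1+\theta z_{X_i}-\theta\bar z)\prod_{i\text{ silent}}(1+\theta\langle z,a_i\rangle)\Big].$$
Put
$$Z=\prod_x\mathbb E_z\big[(1+\theta z_x)^{N_x}e^{-\theta z_xe_x}\big],$$
and let $\widetilde{\mathbb E}$ denote expectation under the product law of $z$ tilted by these factors. Jensen's inequality gives $\log\mathcal L\ge\log Z+\widetilde{\mathbb E}\Delta$, where
$$\Delta=\sum_{i\text{ transmitted}}\log\Big(1-\frac{\theta\bar z}{1+\theta z_{X_i}}\Big)+\sum_{i\text{ silent}}\log(1+\theta\langle z,a_i\rangle)+\theta\langle z,e\rangle .$$
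The tilted means are $\tilde z_x=\tanh(N_x\operatorname{artanh}\theta-\theta e_x)$, so $\|\tilde z\|_1=O_P(k)$.

The first sum in $\Delta$ is at least $-Ck|\bar z|$. Its tilted mean is therefore at least $-O_P(k/\sqrt d+k^2/d)=-o_P(1)$.

For the other terms, use $\log(1+u)\ge u-Cu^2$ on $|u|\le2\theta<1$. We have $a_i(x)=y_i/d$ on $A_i$ and $a_i(x)=-1/d$ outside it. Hence, for every $x$,
$$0\le e_x+\sum_{i\text{ silent}}a_i(x)\le\frac{k+\sum_iy_i}d .$$
By (6), the linear terms have tilted mean $O_P(k^2/d)$.

Also $\|a_i\|_2^2=y_i/d$ and $\|a_i\|_\infty\le(1+y_i)/d$. For the quadratic terms this gives
$$\sum_i\widetilde{\mathbb E}\langle z,a_i\rangle^2\le\frac{\sum_iy_i}d+\frac{\|\tilde z\|_1^2}{d^2}\sum_i(1+y_i)^2=O_P\Big(\frac kd+\frac{k^2(n+k^2)}{d^2}\Big)=o_P(1).$$
Thus $\log\mathcal L\ge\log Z-o_P(1)$.

The logarithm of the factor of $Z$ at $x$ is:

- $\theta^2e_x^2/2+O(e_x^4)$ if $N_x=0$;
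- $-\theta^2e_x+O(e_x^2)$ if $N_x=1$;
- at least $(N_x-1)\log(1+\theta^2)-\theta e_x$ if $N_x\ge2$, by log-convexity of moments.

We sum these using $e_x\le m$, $km^2\to0$ and $Y=O_P(1)$. With (8), we obtain
$$\log\mathcal L\ \ge\ Y\log(1+\theta^2)-\theta^2\Gamma-o_P(1)\ \ge\ Y\log(1+\theta^2)-\theta^2\Lambda-o_P(1). \tag{9}$$

*Step 4: Poisson embedding.* Generate the answers to marked questions from a unit-rate Poisson process $\Pi$. At such a question, run $\Pi$ for time $-\log(1-h_s)$ or until its next jump, whichever comes first. Answer positively if it jumps. Generate all other answers with independent randomness. The run then has its correct law.

The total time used, $T$, is a stopping time for $\Pi$, with the independent randomness included in the filtration. We have $\Pi(T)=Y$. Marked questions have $h_s\le2/d$ for large $d$, so
$$\Lambda-2Y/d\le T\le\mu_d$$
for a deterministic sequence $\mu_d\to\mu$.

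The process $(1+\theta^2)^{\Pi(t)}e^{-\theta^2t}$ is a martingale, so its minimum with $1$ is a supermartingale. By (9) and optional stopping,
$$\mathbb E_0\min\{1,\mathcal L\}\ge\mathbb E\min\big\{1,(1+\theta^2)^{\Pi(\mu_d)}e^{-\theta^2\mu_d}\big\}-o(1)=r(\mu,1+\theta^2)-o(1).$$
Letting $\theta\downarrow2\varepsilon$ completes the proof. ∎
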